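# A Necessary and Sufficient Condition for Learning Threshold Functions from Positive Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shvaytser's nonlearnability lemma is a counting criterion which shows that the permutations of a Boolean function cannot be learned from positive-only examples. We strengthen the criterion for all Boolean functions, in some cases exponentially, and prove that the stronger criterion is exact for threshold functions with arbitrary weights. It assigns to each permutation-closed class of threshold functions on $n$ variables a number $B$. The class is learnable if and only if $B$ is polynomially bounded. For fixed accuracy and confidence, $\Omega(B)$ examples are necessary and $nB^{1+o(1)}$ suffice. The learning algorithm is deterministic and runs in time polynomial in $n$ and $B$. The characterization does not extend to conjunctions of two threshold functions.

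**Keywords.** Learning from positive examples, threshold functions, sample complexity, Young diagrams

## 1. Introduction

In the model of [Valiant, 1984], a learner must approximate an unknown concept from examples drawn according to an unknown distribution. A learner that sees only positive examples cannot estimate the cost of accepting a negative one. It may therefore accept a vector only when the training data leave no doubt about it.

Suppose that the concept is computed by a single threshold unit. Suppose even that we know the threshold and the list of weights, and lack only the assignment of weights to inputs. Some units can then be learned from a few positive examples, while others need exponentially many. We would like to know which are which.

Let PERM($f$) be the class obtained by permuting the variables of $f$. The nonlearnability lemma of [Shvaytser, 1990] examines a *slice*, the set of vectors with a given number of ones. If the fraction of negative examples in a slice is nonzero and superpolynomially small, then PERM($f$) is nonlearnable. When the condition fails, the lemma gives no information. We will see a threshold function for which every such fraction is at least $1/n^2$, although $2^{n-o(n)}$ examples are needed.

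In this paper we divide the variables into blocks and fix the number of ones in each block. The resulting criterion contains Shvaytser's and is easy to prove. Our main result is its converse: for threshold functions there is no other obstacle to learning, either in sample size or in running time. Moreover, the criterion gives the correct exponent of the sample size, apart from a factor of $n$.

General characterizations of learnability from positive examples are known; see [Natarajan, 1987; Geréb-Graus, 1989; Kivinen, 1995; Hanneke, 2024] and, for proper learning, [Ben-David et al., 2026]. They reduce the sample size to an extremal problem that must then be solved for the class at hand, and they do not supply efficient algorithms. The closest solutions that we know are those of [Füredi, 1984] and [Alon et al., 2024]. Both concern threshold functions with only two distinct weights. We review these results in Section 2.

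## 2. Preliminary definitions

A concept is a function from $\{0,1\}^n$ to {TRUE, FALSE}. We write $|x|$ for the number of ones in $x$, and $\bar x$ for its complement. Logarithms are to base 2. A *threshold function* is TRUE exactly when $\sum w_ix_i>\theta$, for some real $w_i,\theta$.

DEFINITION. An algorithm *learns* a class from $N$ positive-only examples if the following holds for every target in the class and every distribution $D^+$ on its positive examples. Given $N$ independent examples, the algorithm outputs a concept that accepts no negative example. With probability at least $1-\delta$, the vectors rejected by this concept have $D^+$-probability less than $\epsilon$. A family $\{C_n\}$ is *learnable* if $N$, the running time, and the time to evaluate the output can all be made polynomial in $n,1/\epsilon,1/\delta$.

This is the model of [Shvaytser, 1990]. We assume throughout that $0<\epsilon,\delta<1/2$.

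DEFINITION. Partition the variables into *blocks* $E_1,\ldots,E_r$ and choose $0\le m_t\le|E_t|$. The vectors with exactly $m_t$ ones in $E_t$ for every $t$ form a *cell*. If a set $W$ contains $\mathrm{NEG}(f,W)>0$ negative examples of $f$, its *ratio* is $|W|/\mathrm{NEG}(f,W)$. The *block number* of $f$ is the largest ratio of a cell:

$$B(f)=\max_W\frac{\prod_t\binom{|E_t|}{m_t}}{\mathrm{NEG}(f,W)}.$$

If $f$ has no negative examples we put $B(f)=1$.

Given an ordering of the variables, we read vectors as words from left to right. Let $Q(x)$ be the set of positions of the ones of $x$. For sets $P=\{p_1<\dots<p_m\}$ and $Q=\{q_1<\dots<q_m\}$, write $P\le Q$ if $p_j\le q_j$ for all $j$. For $x,y$ in the same slice, write $x\preceq y$ if $Q(x)\le Q(y)$. Equivalently, every prefix of $x$ has at least as many ones as the corresponding prefix of $y$. A *minimal negative example* is a negative example that is minimal with respect to $\preceq$.

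DEFINITION. A function is *shifted* if for each slice there is an ordering under which $x$ is positive whenever $x\preceq y$ and $y$ is a positive example in that slice.

For a shifted function we always use these orderings. Every threshold function is shifted, as one sees by sorting the variables by decreasing weight.

### 2.1. Earlier characterizations and bounds

A set $X$ is a *star* of a class if each member of $X$ is the only negative example in $X$ of some concept in the class. The largest size of a star, called the one-centered star number, governs the sample complexity [Hanneke, 2024]. We need only the following standard half of this fact.

THE STAR BOUND: Learning a class with a star of size $s$ takes at least $(s-2)/(8\epsilon)$ examples.

*Proof.* Assume $s\ge3$, and take a target with one negative example in the star $X$. Give probability $1-2\epsilon$ to one of its positive examples in $X$, and spread $2\epsilon$ evenly over the other $s-2$. The learner must reject every unseen $v\in X$, because the same sample could have come from the concept whose only negative example in $X$ is $v$.

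If $N\le(s-2)/(8\epsilon)$, the expected number of draws among the $s-2$ vectors is at most $(s-2)/4$. By Markov's inequality, with probability at least $1/2$ at least half of them are unseen. The error is then at least $\epsilon$. ■

Füredi proved the following in [Füredi, 1984]. Suppose that $a$-sets $A_i$ and $b$-sets $A'_i$ satisfy $|A_i\cap A'_j|\le t$ exactly when $i=j$, where $t\le\min(a,b)$. Then there are at most $\binom{a+b-2t}{a-t}$ pairs. This bounds the stars within a slice for a threshold function with two distinct weights. For Hamming balls of radius $t$, [Alon et al., 2024] gives the sharp bound $2^{t+1}$.

Stars of predicates of fixed arity are studied in constraint satisfaction under the name *non-redundancy* [Carbonnel, 2022; Sharma & Velusamy, 2026]. Lower bounds there are often obtained by isolating one falsifying assignment, as we also do below.

## 3. The block lemma and its converse

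THE BLOCK LEMMA: For every Boolean function $f$, learning PERM($f$) takes at least $(B(f)-2)/(8\epsilon)$ positive examples. Hence $\{\mathrm{PERM}(f_n)\}$ is nonlearnable unless $B(f_n)$ is bounded by a polynomial.

*Proof.* Suppose that a cell contains two negative examples, which differ in the variable $x_i$. Making $x_i$ a block of its own splits the cell into two cells. Each contains a negative example, and one of them has at least the original ratio. Repeating this step, we reach a cell with exactly one negative example. The ratio has not decreased, and the number of blocks of size greater than one has not increased.

Thus $B(f)$ is the largest size of a cell with exactly one negative example. The permutations that preserve each block act transitively on such a cell, so it is a star of PERM($f$). ■

Cells with a single block give Shvaytser's lemma. We now state the converse. For an integer $K\ge4$, the counting lemma below provides a number

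$$D(K)=K\cdot2^{O((\log K)^{2/3}\log\log K)}=K^{1+o(1)}.$$

MAIN THEOREM.

1. There is a deterministic algorithm that, given $n,K,\epsilon,\delta$, learns the class of all shifted functions $f$ with $B(f)\le K$, together with all conjunctions of such functions, from
$$N=\left\lceil\frac2\epsilon\left((n+1)D(K)+\ln\frac1\delta\right)\right\rceil$$
positive-only examples. Its running time, and the time to evaluate its output, are polynomial in $n,K,1/\epsilon,\log(1/\delta)$.

2. Let each $C_n$ be a permutation-closed class of threshold functions, or more generally of shifted functions. Then $\{C_n\}$ is learnable from positive-only examples if and only if $\max_{f\in C_n}B(f)$ is bounded by a polynomial in $n$.

Part 2 follows from the block lemma and Part 1. To prove Part 1 we express $B(f)$ through Young diagrams and show that few diagrams are compatible with $B(f)\le K$. We then do linear algebra with one coordinate for each diagram.

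### 3.1. Diagrams

The *diagram* $\lambda(P)$ of $P=\{p_1<\dots<p_m\}$ is the Young diagram with row lengths $p_m-m,\ldots,p_1-1$. For fixed $m$ it determines $P$, and $P\le Q$ is equivalent to $\lambda(P)\subseteq\lambda(Q)$.

Write $\lambda(x)$ for $\lambda(Q(x))$. Number the ones of $x$ from the right and the zeros from the left. Then the box in row $i$ and column $j$ belongs to $\lambda(x)$ exactly when zero number $j$ precedes one number $i$.

A *rectangle* in $\lambda$ is a product of a set of rows and a set of columns, not necessarily consecutive, that is contained in $\lambda$. If it has $u$ rows and $v$ columns, its *value* is $\binom{u+v}{u}$. A *packing* is a family of rectangles no two of which share a row or a column. Its value is the product of their values, and the empty packing has value 1. Let $I(\lambda)$ be the largest value of a packing. Clearly $\mu\subseteq\lambda$ implies $I(\mu)\le I(\lambda)$.

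THE DIAGRAM LEMMA:

a. For any $f$ and any ordering, every minimal negative example $y$ satisfies $I(\lambda(y))\le B(f)$.

b. Let $f$ be shifted, and let $W$ be a cell with exactly one negative example. Then the diagram of some minimal negative example has a packing of value $|W|$, with at most one rectangle for each block of size greater than one.

Consequently, if $f$ is shifted and has a negative example, then $B(f)=\max I(\lambda(y))$ over the minimal negative examples $y$.

*Proof.* a. A packing specifies disjoint blocks of variables, in each of which all the zeros of $y$ precede all its ones. Make every other variable a block of its own, and take the cell that contains $y$. Its size is the value of the packing. Each $x$ in the cell satisfies $x\preceq y$, since the prefix inequalities hold block by block. By minimality, $y$ is the only negative example in the cell.

b. Let $y$ be the negative example in $W$. In each block its zeros precede its ones, since moving a one to the right within a block would give a second negative example. The blocks that contain both symbols therefore form a packing of value $|W|$ in $\lambda(y)$. Choose a minimal negative example $y^*\preceq y$. We show that the same rectangles lie in $\lambda(y^*)$.

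Let $i$ be the largest row and $j$ the largest column of one of the rectangles. Exchanging one number $i$ with zero number $j$ gives a positive example $y'\in W$. The rows numbered below $i$ and the columns numbered below $j$ keep their lengths. Since $f$ is shifted, $\lambda(y^*)\not\subseteq\lambda(y')$, whereas $\lambda(y^*)\subseteq\lambda(y)$. So $\lambda(y^*)$ has a box $(i',j')$ with $i'\ge i$ and $j'\ge j$. It therefore contains the rectangle. ■

### 3.2. Counting the diagrams

THE COUNTING LEMMA: For $K\ge4$ one can construct, in time polynomial in $K$, a list of at most $D(K)=K\cdot2^{O((\log K)^{2/3}\log\log K)}$ diagrams that includes every $\lambda$ with $I(\lambda)\le K$.

*Proof.* Put
$$L=\lceil\log K\rceil,\qquad T=\lceil L^{1/3}\rceil,\qquad R=T^2.$$
Let $I(\lambda)\le K$, and let $d$ be the side of the largest square in the top left corner of $\lambda$. Its diagonal boxes form a packing of value $2^d$, so $d\le L$.

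Let $\alpha$ be the part of $\lambda$ to the right of the square, and let $\beta$ be the transpose of the part below it. Each has at most $L$ rows. The two parts share no row or column of $\lambda$, so
$$I(\alpha)I(\beta)\le2^L.\tag{1}$$

The diagram $\alpha$ is determined by the numbers $g_j$ of its columns of height $j$. Divide the heights into *groups*: first the singletons $\{1\},\ldots,\{R\}$, and then consecutive intervals $J_0,\ldots,J_{R-1}$ of length $T$. These cover all heights up to $L$. For a group $G$ put $s_G=\sum_{j\in G}g_j$.

For each $G\ne J_0$, form a rectangle from the $s_G$ columns whose heights are in $G$. As its rows take $G$ if $G$ is a singleton, and $J_{t-1}$ if $G=J_t$. These rectangles lie in $\alpha$ and form a packing. Hence
$$\prod_{G\ne J_0}\binom{s_G+|G|}{|G|}\le I(\alpha).\tag{2}$$
The columns with heights in $J_0$ form a rectangle with the first $R$ rows. Therefore
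$$\left(1+\frac{s_{J_0}}R\right)^R\le\binom{s_{J_0}+R}{R}\le2^L\le2^{RT},$$
which gives $s_{J_0}<R2^T$. The same statements hold for $\beta$.

We can now specify $\lambda$ in three steps.

1. Choose $d$, and the numbers $g_j$ with $j\in J_0$ for both $\alpha$ and $\beta$. There are at most $(L+1)(R2^T)^{2T}$ choices.

2. For each of the other groups of $\alpha$ and $\beta$, fewer than $4R$ in all, choose $e_G=\lfloor\log\binom{s_G+|G|}{|G|}\rfloor$. By (1) and (2), $\sum e_G\le L$. There are at most $(L+1)^{4R}$ choices.

3. Choose the $g_j$ in these groups. Exactly $\binom{s+|G|}{|G|}$ nonnegative integer vectors of length $|G|$ have sum at most $s$. Thus fewer than $2^{e_G+1}$ vectors are compatible with $e_G$, and this step has at most $2^{L+4R}$ choices.

The product is $2^{L+O(T^2\log L)}$. Running through the choices, and discarding those that do not describe a diagram, produces the list. ■

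### 3.3. Separating polynomials

Let $a=(a_1,\ldots,a_n)$ have entries in a field containing $\mathbb Q$. For $|x|=m$ put
$$A_x(z)=\prod_{i:\,x_i=1}(z+a_i).$$
Given polynomials $g_1,\ldots,g_m$ in $z$, let $[g_1,\ldots,g_m]$ be the $m\times m$ determinant whose $(i,j)$ entry is the coefficient of $z^{i-1}$ in the remainder of $g_j$ modulo $A_x$. An empty determinant is 1. For $P=\{p_1<\dots<p_m\}\subseteq\{1,\ldots,n\}$ define
$$\phi_P(x;a)=[z^{p_1-1},\ldots,z^{p_m-1}].$$
Each entry is an integer polynomial of degree at most $n$ in $a$, so $\phi_P$ has degree at most $n^2$. The definition of $\phi_P$ involves no ordering of the variables.

Now fix an ordering, and let $\sigma(l)$ be the index of the variable in position $l$. Define
$$G_p(z)=\prod_{l<p}(z+a_{\sigma(l)}),\qquad F_P(x;a)=[G_{p_1},\ldots,G_{p_m}].$$

Up to signs, the $\phi_P$ are Schur polynomials and the $F_P$ are factorial Schur polynomials. The next lemma collects known properties of these polynomials. For the vanishing property see [Okounkov, 1996; Molev & Sagan, 1999], and for positivity see [Ikeda & Naruse, 2009]. We give direct proofs.

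THE SEPARATION LEMMA:

a. $F_P(x;a)=\sum_{P'\le P}c_{P'}(a)\,\phi_{P'}(x;a)$, where the polynomials $c_{P'}$ do not depend on $x$.

b. If $P\not\le Q(x)$, then $F_P(x;a)=0$ for all $a$.

c. If $P\le Q(x)$, then $F_P(x;\bar x)>0$.

*Example.* Take $n=4$, the natural ordering, and $P=\{1,3\}$. If $x$ has its ones in positions $i,j$, then $F_P=a_1+a_2-a_i-a_j$. This vanishes for $x=1100$. For the other five vectors in the slice, its value at $a=\bar x$ is 1 or 2.

*Proof.* Write $Q=Q(x)=\{q_1<\dots<q_m\}$.

a. Expand each $G_{p_j}$ in the monomials $z^{k_j-1}$ with $k_j\le p_j$. The bracket is multilinear and alternating, so only terms with distinct $k_j$ remain. The $j$th smallest of these numbers is at most $\max(k_1,\ldots,k_j)\le p_j$.

b. Suppose $q_k<p_k$. The polynomial $\prod_{i\le k}(z+a_{\sigma(q_i)})$ divides $A_x$ and each of $G_{p_k},\ldots,G_{p_m}$. It therefore divides their $m-k+1$ remainders. Its multiples of degree less than $m$ form a space of dimension $m-k$, so these remainders are dependent.

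c. For $a=\bar x$ we have $A_x=z^m$. The $l$th factor of $G_p$ is $z$ if $l\in Q$, and $z+1$ otherwise. Consider lattice paths with the steps
$$(l+1,h)\to(l,h+1)\ \text{ for every } l,\qquad (l+1,h)\to(l,h)\ \text{ for } l\notin Q.$$
The $(i,j)$ entry of the determinant counts the paths from $(p_j,0)$ to $(1,i-1)$. By the lemma of [Lindström, 1973; Gessel & Viennot, 1985], the determinant counts the vertex-disjoint families of paths from the sources to the sinks, each with the sign of the permutation it induces. Here disjoint paths keep their vertical order, so all signs are positive. It remains to exhibit one family.

Let $r_l$ be the number of elements of $Q$ smaller than $l$. For $1\le l\le p_j$ put
$$h_j(l)=\min(p_j-l,\ j-1-r_l).$$
Since $p_j\le q_j$, we have $r_{p_j}\le j-1$, and so $h_j(p_j)=0$. Since $p_j\ge j$, we have $h_j(1)=j-1$. In passing from $l+1$ to $l$, the minimum increases by 1 if $l\in Q$, and by 0 or 1 otherwise. Thus $h_j$ describes a legal path. Both arguments of the minimum increase strictly with $j$, so the paths are disjoint. ■

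### 3.4. The algorithm

Bounding set systems by linear independence goes back to [Lovász, 1977], and coordinates that ignore the ordering of a shifted family occur in algebraic shifting [Kalai, 2002]. Learning by taking the span of the examples is also familiar [Helmbold et al., 1992].

Here we must choose the parameter $a$, and the separation lemma certifies a different value for each negative example. We therefore test a vector along a whole line of parameters, and move $a$ whenever the rank can be increased. A similar local search appears in [Geelen, 1999].

*Proof of Part 1 of the main theorem.* Put $D=D(K)$. For $|x|=m$, let $\Phi(x;a)$ be the vector of the numbers $\phi_P(x;a)$, where $P$ runs over the $m$-subsets of $\{1,\ldots,n\}$ whose diagrams are in the list of the counting lemma. It has at most $D$ coordinates.

For each slice the algorithm keeps a *state* $(S,a)$. Here $S$ is a set of training examples from the slice, $a\in\mathbb Z^n$, and the vectors $\Phi(x;a)$, $x\in S$, are linearly independent. Initially $S=\emptyset$ and $a=0$. For $y$ in the slice define
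$$a(\tau)=\bar y+\tau(a-\bar y).$$
The state *accepts* $y$ if, for every $\tau\in\{0,1,\ldots,Dn^2\}$, the $|S|+1$ vectors
$$\Phi(x;a(\tau))\quad(x\in S),\qquad\Phi(y;a(\tau))\tag{3}$$
are linearly dependent. The learned concept accepts $y$ if some present or past state of its slice accepts $y$.

The examples are processed one at a time. If the learned concept rejects an example $y$, then for the present state the vectors (3) are independent at some $\tau$ in the range. The algorithm takes the least such $\tau$ and *updates* the state to $(S\cup\{y\},a(\tau))$. By independence, each slice is updated at most $D$ times. There are thus at most $U=(n+1)D$ updates.

*No negative example is accepted.* Let $y$ be a negative example of the target. Then $y$ is negative for one of the conjuncts $f$, while all training examples are positive for $f$. Use the ordering of $f$ on the slice of $y$. Choose a minimal negative example $y^*\preceq y$ of $f$, and put $P=Q(y^*)$.

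By the diagram lemma, $I(\lambda(P'))\le K$ for all $P'\le P$. All these $P'$ therefore index coordinates of $\Phi$. By part a of the separation lemma, $F_P(x;a(\tau))$ is a fixed linear function of $\Phi(x;a(\tau))$ over the field $\mathbb Q(\tau)$.

Suppose that a state $(S,a)$ accepts $y$. Every minor of order $|S|+1$ of (3), if there are any, has degree at most $Dn^2$ in $\tau$ and vanishes at $Dn^2+1$ points. So the vectors (3) are dependent over $\mathbb Q(\tau)$. Those with $x\in S$ are independent over this field, since they are independent at $\tau=1$. Hence $\Phi(y;a(\tau))$ lies in their span.

Since $f$ is shifted, $P\not\le Q(x)$ for every $x\in S$. Part b gives $F_P(x;a(\tau))=0$ for these $x$. It follows that $F_P(y;a(\tau))$ is the zero polynomial. At $\tau=0$ this contradicts part c.

*The error is small.* The accepted set only grows, so the error never increases. Let $u_t$ be the number of updates caused by the first $t$ examples. Put $Z_t=2^{-u_t}$ if the error was at least $\epsilon$ before each of these examples, and $Z_t=0$ otherwise. An example causes an update with probability equal to the current error. Hence
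$$\mathbb E Z_t\le(1-\epsilon/2)\,\mathbb E Z_{t-1},\qquad Z_0=1.$$
If the final error is at least $\epsilon$, then $Z_N\ge2^{-U}$. This has probability at most $2^Ue^{-\epsilon N/2}\le\delta$.

*The time is polynomial.* An update multiplies $1+\max_i|a_i|$ by at most $Dn^2+2$. All parameters therefore have $O(D\log(Dn))$ bits. Each test consists of polynomially many polynomial divisions, determinants and rank computations on integers of polynomial length. At most $D+1$ states are stored for each slice. ■

## 4. Learnable and nonlearnable classes

The first theorem below estimates the block number of three kinds of threshold functions. The second shows that the number of blocks in the criterion cannot be bounded. The third shows that the converse needs some restriction on the functions.

THEOREM.

1. Let $f$ be TRUE when $x_1+\dots+x_d\ge k$, where $1\le k\le d\le n$. Then $B(f)=\binom{n-k+1}{d-k+1}$. In particular, the permutations of the majority function of $d(n)$ variables are learnable if and only if $\min(d(n),n-d(n))$ is bounded.

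2. Let $n\ge4$ be even, and let $f$ be TRUE when the binary number $x_1\ldots x_n$ exceeds $y=0101\ldots01$. Every slice with a negative example has ratio at most $\binom n2$, but $B(f)=2^{n-O(\sqrt n\log n)}$.

3. Let $f$ be TRUE when $\sum w_i|x_i-c_i|\le t$. Here $c\in\{0,1\}^n$, $t\ge0$, $0\le w_i\le1$, and all but $k$ of the weights equal 1. Then $B(f)\le2^{t+k+2}$. Thus conjunctions of such functions are learnable when $t+k=O(\log n)$.

*Proof.*

1. For $m<k$, the minimal negative example with $m$ ones has an empty diagram. For $m\ge k$, negative examples exist exactly when $m-k+1\le n-d$, and the only minimal one is $1^{k-1}0^{d-k+1}1^{m-k+1}0\ldots0$. Its diagram is a full rectangle, and a full $u\times v$ rectangle has $I=\binom{u+v}u$. The diagram lemma gives the formula. For the majority function it reads $\binom{u+v}u$ with $u=n-d$ and $v=\lceil d/2\rceil$. Since $n/2\le u+v\le n$, this is polynomially bounded exactly when $\min(u,v)$ is bounded.

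2. Every negative example has at least two zeros. In a slice with at least two zeros, the vectors beginning with $00$ are negative and form a fraction at least $1/\binom n2$.

   Next cut $y$ into segments of length $2g$, where $g=\lfloor\sqrt n\rfloor$, ignoring a remainder. Let each block consist of the zeros of one segment and the ones of the next, and make the other variables singletons. Then $y$ is the smallest number in its cell, and hence the only negative example in it. The cell has size $\binom{2g}g^{\lfloor n/2g\rfloor-1}=2^{n-O(\sqrt n\log n)}$.

3. As a threshold function, $f$ has variables of weight $1$, followed by $k$ intermediate variables, followed by variables of weight $-1$. A minimal negative example reads $1\ldots10^u$ on the first part and $1^v0\ldots0$ on the last. If its diagram is nonempty, one exchange makes it positive. An exchange changes the sum by at most 2, so $u+v\le t+2$. The diagram has at most $u+k+v$ nonempty rows and columns in total. Hence every packing has value at most $2^{u+k+v}$. ■

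THEOREM. For infinitely many $n$ there is a threshold function $f$ with $B(f)=n^{\Omega(\log\log n)}$ such that, for every $b$, cells with at most $b$ blocks of size greater than one have ratio at most $n^{5b}$.

*Proof.* Put $M=2^{2^r}$ and $g_s=2^sM^{1/2^s}$ for $0\le s<r$. Then $g_{s+1}\le g_s/2$. Let $y$ be the concatenation of the segments $0^{2^s}1^{g_s}$ for $s=0,\ldots,r-1$. Its length $n$ lies between $M$ and $3M$. Let $f(x)$ be TRUE when
$$\sum_i(2^n+2^{n-i})(x_i-y_i)>0.$$
On the slice of $y$ this compares $x$ with $y$ as binary numbers. On every other slice it is constant.

With the segments as blocks, $y$ is the only negative example in its cell. Therefore
$$B(f)\ge\prod_s\binom{2^s+g_s}{2^s}\ge M^r.$$

A minimal negative example other than $y$ in this slice first differs from $y$ at a position where it has 0 and $y$ has 1. All its remaining ones follow immediately. In such a word, or in $y$, consider a zero that lies in segment $s$ and precedes a one. There are at most $2^{s+1}$ zeros up to and including it, and at most $2g_s$ ones after it. So every rectangle has value at most
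$$\binom{2^{s+1}+2g_s}{2^{s+1}}\le\left(8M^{1/2^s}\right)^{2^{s+1}}\le M^5$$
for some $s$. The splitting argument in the block lemma and part b of the diagram lemma complete the proof. ■

Cells are the orbits of groups that permute variables within blocks. One might hope for a converse for all functions by allowing orbits of arbitrary permutation groups. Part 2 of the next theorem rules this out.

THEOREM.

1. For $n=4k$ there is a conjunction $f$ of two threshold functions such that $B(f)\le2$ and PERM($f$) has a star of size $\binom{2k}k$.

2. For $n=8k\ge24$ there is a function $f$ with circuits of polynomial size such that PERM($f$) has a star of size $2^k$, while no orbit of any group of permutations of the variables has ratio greater than $64n^6$.

*Proof.*

1. Put $H(x)=\sum_{i\le2k}2^i(x_i-x_{2k+i})$. Let $f$ be the conjunction of $H(x)\le0$ and $kH(x)+x_1+\dots+x_k\ge1$. Its positive examples are the vectors $(u,u)$ with $u_1\vee\dots\vee u_k$ true. The vectors $(u,u)$ with $|u|=k$ include exactly one negative example. Permuting the two halves simultaneously shows that they form a star.

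   In a cell with more than one vector, join two vectors if they differ by one exchange. This graph is regular of positive degree, and no two positive examples are adjacent. So at least half of the cell is negative.

2. Let $\mathbb F$ be the field with $2^k$ elements, and encode $u\in\mathbb F^4=\{0,1\}^{4k}$ as $(u,\bar u)$. Translations of $\mathbb F^4$ act on these codes as permutations of the variables. Put $r=2n^3$, and let $h$ be a uniformly random polynomial over $\mathbb F$ of degree less than $r$. The positive examples of $f$ are the codes of $(\alpha,h(\alpha),\beta,h(\beta))$ with $\alpha\ne\beta$. Such an $f$ has circuits of polynomial size. The translations by $(0,0,\beta,h(\beta))$ show that the codes of $(\alpha,h(\alpha),0,0)$ form a star.

   Fix a set $W$ of at least $16r^2=64n^6$ vectors. Call a sequence of $r$ members of $W$ *fresh* if each term is positive and has an $\alpha$ or $\beta$ that is not among those of the earlier terms. For a fixed sequence, freshness prescribes $h$ at $r$ or more distinct points. It therefore has probability at most $2^{-kr}$.

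   Suppose that $h$ makes at least half of $W$ positive. At each step, at most $(2r)^2\le|W|/4$ positive examples use only earlier field elements. So a uniformly random sequence is fresh with probability at least $4^{-r}$. The probability of such an $h$ is thus at most $4^r2^{-kr}\le2^{-r}$.

   Every permutation group on $n$ variables is generated by at most $\log n!$ elements. There are therefore at most $2^n(n!)^{\log n!}<2^r$ orbits in all. Hence for some $h$, more than half of every orbit of size at least $64n^6$ is negative. Smaller orbits satisfy the bound trivially. ■

## 5. Concluding remarks

The lower bound holds for a learner that knows the threshold and the list of weights. The algorithm knows only a bound on $B$. The extra knowledge can therefore save at most a factor of $nB^{o(1)}$ in the number of examples.

For shifted functions the factor $n$ cannot be removed. Let the positive examples be the vectors $1^m0^{n-m}$, $0\le m\le n$. Each cell contains at most one of them, so $B\le2$. Transposing variables $m$ and $m+1$ shows that those with odd $m<n$ form a star. We do not know whether the factor $B^{o(1)}$ is needed.

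Finally, the separation lemma extends Füredi's inequality from rectangles to arbitrary diagrams. Fix an $m$-set $P$. Suppose that $x^1,\ldots,x^s$ have $m$ ones each, and that for each $j$ there is an ordering under which $P\le Q(x^j)$ while $P\not\le Q(x^i)$ for all $i<j$. With indeterminate $a$, the values of the corresponding polynomials $F_P$ at these vectors form a triangular matrix with nonzero diagonal. By part a of the lemma, $s$ is at most the number of diagrams contained in $\lambda(P)$. For a $u\times v$ rectangle this number is Füredi's $\binom{u+v}u$.
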